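# Theorems on Nearly Constant Data: On the Contrast Needed for a Unique NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix without zeros can have a unique nonnegative matrix factorization (NMF). We determine how close to constant such a matrix can be, for exact factorizations whose inner dimension equals the rank r ≥ 3. The contrast of a positive matrix is the ratio of its largest entry to its smallest. For n × m matrices with n and m at least a fixed power of r, the infimum of the contrasts that allow a unique NMF is

$$1+\Theta\Big(\max\Big\{\frac1r,\ \frac1{\sqrt{r\log n\log m}}\Big\}\Big).$$

Without a restriction on the size, it lies between 1 + 1/r and 1 + 2/(r − 2). For sizes exponential in √r, our examples are closer to constant, by a factor of order at least r^{1/4}, than any product of two sufficiently scattered factors. If the NMF only has to be locally unique and the size is unrestricted, the threshold is 1 + (4 + o(1))r^{−3/2}.

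## 1. Introduction

Spectra and images often consist of small variations on a strong background. When such data are collected in a matrix R ∈ ℝ₊^{n×m} of rank r, an NMF explains them as

$$R=WH,\qquad W\in\mathbb R_+^{n\times r},\quad H\in\mathbb R_+^{r\times m}. \tag{1}$$

If the factors are to have a physical meaning, one would like R to determine them. Nonnegativity is the only constraint in (1), and a strong background moves the data away from that constraint. It is therefore natural to ask how strong the background can be before uniqueness is lost.

The early sufficient conditions do not address this question. Those of Donoho and Stodden [1] and of Laurberg et al. [2, Theorem 5] force R to contain zeros. However, Example 3 of [2] shows that zeros in R are not necessary. It gives a rank-three matrix with a unique NMF whose entries range from 0.09 to 1.09. Within the family studied there, the ratio of the extreme entries exceeds 5 whenever the NMF is unique.

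Huang, Sidiropoulos, and Swami [3] later proved uniqueness when both factors are sufficiently scattered. This condition covers positive matrices, and with arbitrarily many rows and columns it permits a ratio approaching r/(r − 2). Krone and Kubjas [4] studied local uniqueness and strengthened the necessary condition of [2]. These necessary conditions concern the factors. We know of no earlier lower bound on the range of the entries of R.

Here we find how far the example in [2] can be improved. We prove lower bounds that hold for every matrix with a unique NMF, and we construct matrices that attain them up to a constant factor for all sizes above a fixed power of r. The table gives the order of the least ratio minus one for square matrices, where C is a large constant.

| Size n = m | Unique NMF (Theorem 3) | Both factors sufficiently scattered (Theorem 4) |
|---|---|---|
| r^C | Θ(1/(√r log r)) | Ω(1/√(r log r)) |
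| exp(C√r) | Θ(1/r) | Ω(r^{−3/4}) |

We also find the threshold for local uniqueness, including its leading constant.

Section 2 contains definitions and standard tools. Section 3 gives a test for uniqueness. The lower bounds are proved in Section 4, and the matching construction is in Section 5. Section 6 treats local uniqueness. Sections 7 and 8 contain a discussion and the conclusion, and two longer proofs are in the Appendix.

## 2. Fundamentals

Throughout, r ≥ 3 and d = r − 1. The all-ones vector is **1**, an all-ones matrix is J, and E = {x ∈ ℝ^r : **1**ᵀx = 0}. The Euclidean norm is |·|. We write log for the natural logarithm and lg for the logarithm to base two. A matrix is *positive* if all its entries are.

An NMF always means (1) with r = rank R. Given one NMF, all others have the form (WQ, Q⁻¹H) with Q invertible [2, Section 3]. We call Q *admissible* if WQ ≥ 0 and Q⁻¹H ≥ 0.

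**Definition 1.** An NMF is *unique* if every admissible Q is a scaled permutation. It is *isolated*, or locally unique, if every admissible Q in some neighborhood of I is diagonal.

**Definition 2.** The *contrast* of a positive matrix is κ(R) = max R_ij / min R_ij. Let κ_u(r, n, m) be the infimum of κ(R) over positive n × m matrices of rank r that have a unique NMF. Let κ_iso(r) be the infimum over positive matrices of rank r, of any size, that have an isolated NMF.

Positive scaling of rows and columns preserves uniqueness, as does repeating a row or a column.

**Lemma 1.**

(a) *If Q and Q⁻¹ are nonnegative, then Q is a scaled permutation.*

(b) *An NMF with W positive is not unique.*

(c) *If θ is uniform on the unit sphere of ℝ^d and x ≠ 0, then P(⟨θ, x⟩ ≥ 1) ≤ exp(−d/(2|x|²)).*

(d) *A real matrix N of rank d with all |N_ij| ≤ τ can be written N_ij = ⟨a_i, b_j⟩ with a_i, b_j ∈ ℝ^d, |a_i| ≤ 1, and |b_j| ≤ τ√d.*

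(e) *For a finitely supported probability measure on ℝ^r and 0 < ε ≤ 1, some set of O((r/ε) log(r/ε)) points of the support meets every closed half-space of measure at least ε.*

*Proof.* Part (a) is [2, Lemma 2]. For (b), the matrix I − s e₁e₂ᵀ is admissible for small s > 0. Part (c) is the spherical cap estimate [5, Lemma 2.2]. For (d), take any rank factorization. By John's theorem [5], coordinates can be chosen so that conv{±a_i} lies between the balls of radii 1/√d and 1. Then |b_j|/√d ≤ τ. Part (e) is the ε-net theorem [6]. □

## 3. Dual Cones and Uniqueness

The following test turns an inequality between the dual cones of W and H into uniqueness, at an arbitrarily small cost in contrast.

**Definition 3.** Nonnegative matrices W and H of rank r are *locked* if

$$q^T(J-I)p\ge0\qquad\text{whenever } Wq\ge0 \text{ and } H^Tp\ge0. \tag{2}$$

For η > 0, form W_η by appending to W the rows w + ηe_lᵀ, for every row w of W and every l ≤ r. Form H_η from the columns of H in the same way.

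**Theorem 1.** *If W and H are locked, then the NMF W_ηH_η is unique for every η > 0.*

*Proof.* Let Q be admissible for (W_η, H_η). Let q_l be the columns of Q and p_lᵀ the rows of Q⁻¹. Since Σ_l p_l q_lᵀ = I,

$$\sum_l q_l^T(J-I)p_l=\operatorname{tr}(J-I)=0.$$

By (2), every term is zero.

Fix l. By (2) and Farkas' lemma, (J − I)p_l = Wᵀz for some z ≥ 0. Here z ≠ 0, because J − I is invertible. From zᵀWq_l = 0 we obtain a row w of W with wq_l = 0. The appended rows w + ηe_kᵀ, k = 1, …, r, now give q_l ≥ 0. The same argument with H gives p_l ≥ 0, and Lemma 1(a) applies. □

**Example 1.** Let the rows of W be the six permutations of (0, 1, 2). Let the columns of H be the permutations of (4, 1, 1) and of (0, 3, 3).

The cone {q : Wq ≥ 0} is generated by the permutations of (1, 0, 0) and of (−1, 2, 2). The matrix J − I maps each generator to a positive multiple of a column of H, so W and H are locked.

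The product WH has entries 3, 6, and 9. It is a nested hexagon matrix, known to have four NMFs [7]. By Theorem 1, the 24 × 24 matrix W_ηH_η has only one, and its contrast tends to 3 as η → 0.

## 4. Necessary Conditions

We next show that a matrix of very low contrast always has an NMF, and never a unique one.

**Theorem 2.** *Let R be a positive n × m matrix of rank r. Under either of the following conditions, R has an NMF with W positive, and hence its NMF is not unique:*

(a) *κ(R) < 1 + 1/r;*

(b) *κ(R) ≤ 1 + 1/(13√(r log n log m)).*

*Proof.* Put t = κ(R) − 1 and scale R so that its entries lie in [1, 1 + t].

(a) Let B consist of r columns of R that span the largest volume. By Cramer's rule, R = BG with all |G_ij| ≤ 1. Let σ be the smallest column sum of G, attained by a column g. Since G contains the identity matrix, σ ≤ 1.

For any row x of B, the number Σ g_j x_j is an entry of R. Therefore

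$$1\le\sigma+\sum_j g_j(x_j-1)\le\sigma+\sum_j(x_j-1). \tag{3}$$

In particular, σ ≥ 1 − rt > 0. Put s = r − σ, so that 0 < s < r, and define

$$W=B(J-sI),\qquad H=\frac1s\Big(\frac J\sigma-I\Big)G.$$

The identity (J − sI)(J/σ − I) = sI gives WH = R. The entries of JG/σ are at least 1 and those of G are at most 1, so H ≥ 0. By (3), Σ x_j ≥ 1 + s. Thus every entry of W satisfies

$$\sum_jx_j-sx_l\ \ge\ 1+s-s(1+t)=1-st>0.$$

(b) Rescale rows and columns to obtain R′_ij = R_ij R₁₁/(R_i1 R_1j). The first row and column of R′ consist of ones, so N = R′ − J has rank d. Since n, m ≥ r, we have t ≤ 1/13, and

$$|N_{ij}|\le(1+t)^2-1\le\frac1{6\sqrt{r\log n\log m}}.$$

Apply Lemma 1(d) and move a scalar between the factors. This gives N_ij = ⟨a_i, b_j⟩ with |a_i|² ≤ 1/(6 log n) and |b_j|² ≤ 1/(6 log m).

Let u₁, …, u_r ∈ ℝ^d be the vertices of a uniformly rotated regular simplex, normalized so that Σ u_l = 0, Σ u_l u_lᵀ = rI, and |u_l|² = d. Set

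$$W_{il}=1+\langle a_i,u_l\rangle,\qquad H_{lj}=\frac{1+\langle b_j,u_l\rangle}{r}.$$

Then WH = J + N = R′. By Lemma 1(c), P(W_il ≤ 0) ≤ n⁻³ and P(H_lj ≤ 0) ≤ m⁻³. The probability that some entry is nonpositive is at most r/n² + r/m² < 1. Hence R′, and therefore R, has positive factors.

In both cases, Lemma 1(b) gives nonuniqueness. □

## 5. Unique Matrices of Least Contrast

We now construct locked factors with rows **1** + (r/d)a and columns **1** + b, where a, b ∈ E. There must be enough vectors a and b to make the dual cones narrow, yet every a must be nearly orthogonal to every b. The next definition records both requirements.

**Definition 4.** A *(λ, μ, ρ)-pair* on a Euclidean space V consists of finitely supported random vectors a, b ∈ V and norms ‖·‖_a, ‖·‖_b on V such that, for all x, y ∈ V:

1. ⟨x, y⟩ ≤ ‖x‖_a ‖y‖_b;
2. P(⟨a, x⟩ ≥ ‖x‖_a) ≥ 2^{−λ} and P(⟨b, y⟩ ≥ ‖y‖_b) ≥ 2^{−μ};
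3. |⟨a, b⟩| ≤ ρ for every possible value of a and every possible value of b.

Exchanging a and b, together with their norms, exchanges λ and μ. The zero space carries a (0, 0, 0)-pair.

**Lemma 2.** *Suppose that mutually orthogonal spaces V₁, …, V_s carry (λ_l, μ_l, ρ)-pairs (a_l, b_l). Let a = Σ a_l with independent terms, and let b = b_l for a uniformly random index l. These vectors form a (Σ λ_l, max μ_l + lg s, ρ)-pair on the direct sum.*

*Proof.* Take ‖x‖_a = Σ ‖x_l‖_{a_l} and ‖y‖_b = max ‖y_l‖_{b_l}. Item 1 follows by summation. The event for a in item 2 occurs if it occurs in every summand. The event for b occurs if an index attaining the maximum is selected and the event occurs in that summand. Only one summand contributes to ⟨a, b⟩, which gives item 3. □

We call this the *sum* of the pairs.

**Lemma 3.** *Let i, j, k be integers with 0 ≤ j ≤ i ≤ lg(2r), k ≥ 1, and k2^{i+j} ≥ r. Put ρ = min{k, 28√k}. Then E carries a (λ, μ, ρ)-pair with*

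$$\lambda\le C_1(2^i+\log r),\quad \mu\le C_1(2^j+\log r),\quad \|a\|_\infty\le d/r,\quad \|b\|_\infty\le1,$$

*where C₁ is an absolute constant.*

The construction is given in the Appendix. The next lemma converts it into a matrix.

**Lemma 4.** *There is an absolute constant C₂ ≥ 1 with the following property. Let i, j, k, ρ be as in Lemma 3, with ρ < d. If log n ≥ C₂(2^i + log r) and log m ≥ C₂(2^j + log r), then*

$$\kappa_u(r,n,m)\le\frac{d+\rho}{d-\rho}. \tag{4}$$

*Proof.* By Lemma 1(e), there is a set 𝒜 of O(r²4^λ) values of a such that every x ∈ E has ⟨a, x⟩ ≥ ‖x‖_a for some a ∈ 𝒜. Choose a set ℬ of O(r²4^μ) values of b likewise.

Let W have the rows **1** + (r/d)a for a ∈ 𝒜, and let H have the columns **1** + b for b ∈ ℬ. Both matrices are nonnegative. The entries of WH are r + (r/d)⟨a, b⟩, so they lie between r(1 − ρ/d) and r(1 + ρ/d).

Suppose that Wq ≥ 0 and Hᵀp ≥ 0. Write q = α**1** + x and p = β**1** + y with x, y ∈ E. Applying the defining property of 𝒜 to −x and that of ℬ to −y gives

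$$d\alpha\ge\|x\|_a,\qquad r\beta\ge\|y\|_b. \tag{5}$$

It follows that

$$q^T(J-I)p=rd\,\alpha\beta-\langle x,y\rangle\ge0.$$

If Wq = 0, then (5) holds for both q and −q, which forces q = 0. Thus W has rank r, and likewise H. The two matrices are therefore locked.

By Theorem 1, W_ηH_η has a unique NMF, and its contrast tends to that of WH as η → 0. It has (r + 1)|𝒜| rows and (r + 1)|ℬ| columns. These numbers are at most n and m if C₂ is large enough. Repeating rows and columns gives the exact size. □

**Theorem 3.** *There is an absolute constant C such that, for all r ≥ 3 and n, m ≥ r^C,*

$$\frac T{13}\le\kappa_u(r,n,m)-1\le CT,\qquad T=\max\Big\{\frac1r,\frac1{\sqrt{r\log n\log m}}\Big\}. \tag{6}$$

*If n, m ≥ exp(C√r), then*

$$1+\frac1r\le\kappa_u(r,n,m)\le1+\frac2{r-2}. \tag{7}$$

*Proof.* The lower bounds follow from Theorem 2. For the upper bounds, take C = 960C₂. By transposition we may assume n ≥ m.

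Let 2^i be the largest power of two not exceeding min{2r, (log n)/(2C₂)}, and define 2^j from m in the same way. Put k = ⌈r/2^{i+j}⌉. The hypotheses of Lemma 3 and the size conditions of Lemma 4 then hold.

If k = 1, then ρ = 1, and (4) gives κ_u − 1 ≤ 2/(r − 2) ≤ 6/r.

If k ≥ 2, then 2^{i+j} < r, so neither minimum equals 2r. Hence 2^{i+j} > log n log m/(16C₂²), and k < 2r/2^{i+j} < 32C₂² r/(log n log m). Since d ≥ 2r/3,

$$\frac\rho d\le\frac{42\sqrt k}{r}\le\frac{240\,C_2}{\sqrt{r\log n\log m}}\le\frac12 .$$

Now (4) gives κ_u − 1 ≤ 4ρ/d ≤ CT.

For (7), apply Lemma 4 with k = 1 and i = j = ⌈(lg r)/2⌉. Here 2^i + log r ≤ 3√r. □

Thus, for n, m ≥ r^C, a unique NMF with contrast 1 + O(1/r) is possible exactly when log n · log m = Ω(r).

We now compare this with the sufficiently scattered condition of [3]. That condition requires the rows of W and the columns of H each to generate a cone containing

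$$\mathcal C=\{x\in\mathbb R^r:\mathbf 1^Tx\ge\sqrt d\,|x|\}.$$

**Theorem 4.** *If R = WH is positive and both of these cones contain 𝒞, then*

$$\kappa(R)\ge1+\frac1{\sqrt{3r\log\min\{n,m\}}}.$$

*Proof.* Assume m ≤ n. Each column of H is a positive multiple of **1** + b_j for some b_j ∈ E. The cone 𝒞 contains **1** + y for every y ∈ E with |y| ≤ 1, so conv{b_j} contains the unit ball of E.

Let b be a longest b_j, and put L = |b|. Every unit vector θ ∈ E has ⟨θ, b_j⟩ ≥ 1 for some j. Lemma 1(c) gives 1 ≤ m exp(−d/(2L²)), so L² ≥ r/(3 log m).

The vectors w_± = **1** ± b/L are nonnegative combinations of rows of W. The vectors h = **1** + b and h′ = **1** are nonnegative combinations of columns of H. For u, v ≥ 0, the number uᵀRv lies between ‖u‖₁‖v‖₁ min R_ij and ‖u‖₁‖v‖₁ max R_ij. Hence the four inner products below are positive, and

$$\kappa(R)^2\ge\frac{\langle w_+,h\rangle\langle w_-,h'\rangle}{\langle w_-,h\rangle\langle w_+,h'\rangle}=\frac{r+L}{r-L}\ge\Big(1+\frac Lr\Big)^2.\qquad\square$$

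## 6. Isolated Factorizations

The factorization supplied by Theorem 2 may be far from a given one. An isolated NMF can therefore survive at a contrast where uniqueness is impossible.

**Theorem 5.** *For every r ≥ 3 and every prime p ≤ r with p ≡ 3 (mod 4),*

$$1+\frac4{d^{3/2}+3d}\ \le\ \kappa_{\rm iso}(r)\ \le\ \frac{(p-1)^2+2\sqrt p}{(p-1)^2-2\sqrt p}. \tag{8}$$

*The upper bound is approached by matrices of size 2r(r − 1) × r. Consequently,*

$$\kappa_{\rm iso}(r)=1+(4+o(1))\,r^{-3/2}\qquad(r\to\infty).$$

The proof is in the Appendix. Both bounds come from asking how close to constant the square of a nonnegative matrix with zero diagonal can be, after scaling its rows and columns.

**Example 2.** For r = p = 103, Theorem 5 gives an isolated NMF with contrast below 1.004, and shows that none has contrast below 1.0029. By Theorem 2, a unique NMF of this rank needs contrast above 1.009.

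## 7. Discussion

Theorem 2 requires no knowledge of the factors, only the rank, the size, and the two extreme entries of R. It can also be applied after any positive scaling of the rows and columns. It concerns nonnegativity alone, so it does not limit methods that use additional information, such as sparsity or a volume criterion.

Several ingredients come from earlier work.

- The choice of a simplex of largest volume in Theorem 2(a) and the trace argument in Theorem 1 are classical ways of comparing a convex body with a simplex.
- John's theorem and cap estimates, used in Theorem 2(b), also underlie the inequality of Figiel, Lindenstrauss, and Milman on the numbers of vertices and facets of a symmetric polytope [8].
- The alternating sums in the proof of Lemma 3 follow the Hanner polytopes that show that inequality to be sharp [8, 9].
- The polynomial sign vectors in the same proof are a standard source of limited independence, related to dual BCH codes.
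- Appending positive vectors to remove unwanted solutions appears in [2, Example 2] and [4, Corollary 4.7]. Theorem 1 does this with vectors arbitrarily close to those already present.
- The linearization used for Theorem 5 is that of [4].

Two quantitative questions remain open. The bounds in (7) differ asymptotically by a factor of two in κ_u − 1, and the upper bound in (6) is not proved when n or m is below r^C. We also make no claim about how much noise the constructed matrices tolerate.

## 8. Conclusion

We have quantified the observation in [2] that a positive matrix can have a unique NMF. For exact factorizations with inner dimension equal to the rank r, the infimum of the contrast minus one is:

(i) of order max{1/r, 1/√(r log n log m)} for a unique NMF of size n × m with n, m ≥ r^C;

(ii) between 1/r and 2/(r − 2) for a unique NMF of unrestricted size;

(iii) asymptotic to 4r^{−3/2} for an isolated NMF of unrestricted size.

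## Appendix

### Proof of Lemma 3

*Step 1. For 1 ≤ D ≤ k, the space ℝ^D carries a (10, 10, ρ)-pair of ±1 vectors.*

First let D ≥ 2 be a power of two. Index the coordinates by the field with D elements, and let χ(z) = (−1)^{Tr z}. For uniformly random polynomials f and g of degree at most 7 over this field, put

$$a_z=\chi(f(z)),\qquad b_z=\chi(z^9+g(z)).$$

By interpolation, each vector has 8-wise independent uniform signs as coordinates. Adding a constant of trace one to f or g shows that each vector has the same distribution as its negative.

Weil's bound [10, Theorem 5.38] states that |Σ_z χ(F(z))| ≤ (deg F − 1)√D for a polynomial F of odd degree. Hence |⟨a, b⟩| ≤ 8√D for all f and g. For D = 1, let a and b be uniform signs.

For general D, concatenate independent vectors of this kind according to the binary expansion of D. Symmetry and 8-wise independence are preserved, and

$$|\langle a,b\rangle|\le\frac{8\sqrt D}{1-2^{-1/2}}\le28\sqrt D.$$

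Trivially |⟨a, b⟩| ≤ D as well, so item 3 of Definition 4 holds.

Take both norms to be Euclidean, so that item 1 holds. For item 2, fix x and put Y = ⟨a, x⟩² − |x|². This is a polynomial of degree two in the signs, with mean zero. Its first four moments are the same as for fully independent signs. Bonami's inequality [11, Chapter 9] therefore gives 𝔼Y⁴ ≤ 81(𝔼Y²)².

If Y is not identically zero, Hölder's inequality gives 𝔼|Y| ≥ (𝔼Y²)^{1/2}/9. Also,

$$\tfrac12\,\mathbb E|Y|=\mathbb E\max\{Y,0\}\le(\mathbb EY^2)^{1/2}\,P(Y>0)^{1/2}.$$

Thus P(Y ≥ 0) ≥ 1/324, which also holds if Y is identically zero. By symmetry, P(⟨a, x⟩ ≥ |x|) ≥ 1/648 > 2⁻¹⁰. The same argument applies to b.

*Step 2. For integers 0 ≤ j′ ≤ i′ and D ≤ k2^{i′+j′}, the space ℝ^D carries a (12·2^{i′}, 12·2^{j′} + i′, ρ)-pair with entries in {0, ±1}.*

The sum of two (c, c, ρ)-pairs is a (2c, c + 1, ρ)-pair. Take two such sums, exchange a and b in each, and sum again. The result is a (2c + 2, 2c + 1, ρ)-pair built from four of the original pairs.

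Start from Step 1, and at each stage split the coordinates into four groups, some of which may be empty. By induction, every dimension up to k4^{j′} carries a (c, c, ρ)-pair with c = 12·2^{j′} − 2. Summing 2^{i′−j′} such pairs proves the claim. All sums are over disjoint sets of coordinates, so the entries stay in {0, ±1}.

*Step 3. Decomposing E.*

Write r in binary and split the largest term into two halves. This partitions {1, …, r} into s ≤ lg r + 2 blocks B, whose sizes are powers of two not exceeding r/2.

Halve each block repeatedly. For 1 ≤ l ≤ lg r, let 𝒟_l be the family of sets of size 2^l that occur, including the blocks of that size. For S ∈ 𝒟_l, let ψ_S equal 1 on one half of S, −1 on the other half, and 0 elsewhere.

Let V_l be the span of the ψ_S with S ∈ 𝒟_l, and let V₀ consist of the vectors in E that are constant on every block. The ψ_S are mutually orthogonal, and E is the orthogonal sum of V₀, V₁, V₂, ….

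*Step 4. Pairs on the summands.*

For l ≥ 1, put i_l = max{i − ⌊l/2⌋, 0} and j_l = max{j − ⌊l/2⌋, 0}. Then j_l ≤ i_l and

$$|\mathcal D_l|\le r2^{-l}\le k2^{i_l+j_l}.$$

Step 2 gives a pair on ℝ^{𝒟_l}. Transfer its vectors and norms to V_l through the maps

$$a\mapsto2^{-l}\sum_Sa_S\psi_S,\quad x\mapsto\sum_Sx_S\psi_S,\quad b\mapsto\sum_Sb_S\psi_S,\quad y\mapsto2^{-l}\sum_Sy_S\psi_S.$$

Since |ψ_S|² = 2^l, all inner products in Definition 4 are preserved. The new vectors satisfy ‖a‖_∞ ≤ 2^{−l} and ‖b‖_∞ ≤ 1, and they vanish on blocks of size less than 2^l.

On V₀, write y_B for the value of y on the block B, and put γ_B = 1/|B| − 1/r. Let ‖y‖_b = max_B |y_B|/γ_B, and let ‖·‖_a be the dual norm on V₀. The unit ball of ‖·‖_b is defined by 2s inequalities, so it has at most 4^s vertices. Let a be uniform on these vertices.

Let b be uniform on the vectors ±b^B, where b^B equals 1 on B and −|B|/(r − |B|) elsewhere. Then b^B ∈ V₀, and ⟨b^B, y⟩ = y_B/γ_B for y ∈ V₀. This defines a (2s, lg(2s), 1)-pair on V₀. It satisfies |a_B| ≤ γ_B, and ‖b‖_∞ ≤ 1 because |B| ≤ r/2.

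*Step 5. Summing.*

Apply Lemma 2 to the pairs on V₀, V₁, …. The resulting b satisfies ‖b‖_∞ ≤ 1. A coordinate of a in the block B has absolute value at most

$$\gamma_B+\sum_{l=1}^{\lg|B|}2^{-l}=1-\frac1r=\frac dr.$$

The parameters satisfy

$$\lambda\le2s+12\sum_l2^{i_l}\le2s+36\cdot2^i+12\lg r,$$

$$\mu\le\max\{\lg(2s),\,12\cdot2^j+i\}+\lg(1+\lg r).$$

Since s and i are O(log r), the lemma follows. □

### Proof of Theorem 5

*Lower bound.* Let (W, H) be an isolated NMF of a positive matrix R. Scale R so that its entries lie in [1 − ε, 1 + ε], where κ(R) = (1 + ε)/(1 − ε).

There is no matrix X such that WX is positive at every zero of W and −XH is positive at every zero of H. Otherwise, Q = I + sX would give two positive factors for all small s > 0. Every matrix near such a Q would then be admissible, contradicting isolation.

By Gordan's theorem of the alternative, there are nonnegative matrices A and B, not both zero and supported on the zeros of W and H respectively, such that ⟨A, WX⟩ = ⟨B, XH⟩ for all X. Equivalently,

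$$\Omega:=A^TW=HB^T.$$

The matrix Ω is nonnegative and has zero diagonal. Since R is positive, W has no zero row and H has no zero column. Hence A, B, and Ω are all nonzero, and

$$\Omega^2=A^TRB^T\ne0.$$

Let α_i be the column sums of A and β_j the row sums of B. Then (Ω²)_ij = α_i M_ij β_j for some matrix M with entries in [1 − ε, 1 + ε]. Since Ω² ≠ 0, there is an index l for which both row l and column l of Ω are nonzero, and so α_lβ_l > 0. Scale A and B by a common factor so that the numbers π_l = α_lβ_l sum to one.

Put D = diag(π) and u = D^{1/2}**1**. The matrices Ω², MD, and G = D^{1/2}MD^{1/2} have the same eigenvalues ν₁, …, ν_r. Moreover,

$$G=uu^T+N,\qquad \|N\|_F\le\varepsilon.$$

Let ν₁ be the spectral radius. The row sums of MD show that ν₁ ≥ 1 − ε. Take a nonnegative eigenvector z of MD for ν₁. Since Dz ≠ 0, we can normalize it by Σ π_l z_l = 1. The entries of ν₁z = MDz then lie in [1 − ε, 1 + ε]. Thus x = ν₁D^{1/2}z is an eigenvector of G for ν₁, with |x − u| ≤ ε.

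Let P be the orthogonal projection onto x^⊥, so that |Pu| ≤ ε. The numbers ν₂, …, ν_r are the eigenvalues of PGP on x^⊥. Schur's inequality and the trace of G give

$$\Big(\sum_{l\ge2}|\nu_l|^2\Big)^{1/2}\le\|PGP\|_F\le\varepsilon+\varepsilon^2,\qquad \sum_{l\ge2}\nu_l=\operatorname{tr}G-\nu_1\le2\varepsilon. \tag{9}$$

Number the eigenvalues ω_l of Ω so that ω_l² = ν_l and ω₁ is the spectral radius. Since tr Ω = 0, we have ω₁ = −Σ_{l≥2} Re ω_l. Also, (Re ω_l)² = (|ν_l| + Re ν_l)/2. Two applications of the Cauchy–Schwarz inequality, together with (9), yield

$$1-\varepsilon\le\omega_1^2\le\frac d2\sum_{l\ge2}\big(|\nu_l|+\operatorname{Re}\nu_l\big)\le\frac\varepsilon2\big(d^{3/2}(1+\varepsilon)+2d\big).$$

If ε ≤ d^{−1/2}, this gives

$$\kappa(R)-1=\frac{2\varepsilon}{1-\varepsilon}\ge\frac4{d^{3/2}+3d}.$$

If ε > d^{−1/2}, then κ(R) − 1 > 2d^{−1/2} ≥ 4d^{−3/2}, which is stronger.

*Upper bound.* Let S be the p × p Paley matrix, whose (x, y) entry is the quadratic character of x − y modulo p. For p ≡ 3 (mod 4), it satisfies Sᵀ = −S, S**1** = 0, and S² = J − pI. The matrix Ω₀ = J − I − S/√p is nonnegative with zero diagonal, and

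$$\Omega_0^2=\frac{(p-1)^2}{p}J+\frac2{\sqrt p}S.$$

The contrast of Ω₀² is the right-hand side of (8).

To reach order r, choose a surjection φ from {1, …, r} onto the p indices. Let F be the diagonal matrix with F_jj = |φ⁻¹(φ(j))|, and put (Ω₁)_ij = (Ω₀)_{φ(i)φ(j)}/F_jj. Then (Ω₁²F)_ij = (Ω₀²)_{φ(i)φ(j)}.

For all small δ > 0, the matrix Ω = Ω₁ + δ(J − I) is invertible, has zero diagonal, and is positive off the diagonal. Put H = ΩF. Let W have the 2r(r − 1) rows

$$e_l^T\Omega\pm\eta e_k^T,\qquad k\ne l,$$

where η > 0 is small enough that W ≥ 0. Both factors have rank r. Letting η → 0 and then δ → 0, the contrast of WH tends to that of Ω₀².

It remains to prove isolation. Let Q be admissible and close to I. After scaling its columns, Q = I + X with X small and of zero diagonal. Multiplying the rows above by column l of Q gives (ΩX)_ll ≥ η|X_kl| for all k ≠ l. Hence

$$\operatorname{tr}(\Omega X)\ge\eta\max_{k,l}|X_{kl}|.$$

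On the other hand, Q⁻¹Ω ≥ 0 gives

$$0\le\operatorname{tr}(Q^{-1}\Omega)=-\operatorname{tr}(\Omega X)+O(\|X\|_F^2).$$

For small X, these inequalities force X = 0. This proves (8).

Finally, by the prime number theorem for arithmetic progressions, the largest prime p ≤ r with p ≡ 3 (mod 4) satisfies p/r → 1. Both sides of (8) are then 1 + (4 + o(1))r^{−3/2}. □
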